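# Sharp Limits of Active Importance Sampling for Policy Gradient under Actuator Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active importance sampling chooses the behavioral policy that collects the data for a policy gradient estimate. If rewards occur with probability $p$, the ideal sampling distribution of Papini et al. (2024) removes the factor $1/p$ that on-policy sampling pays. A policy, however, cannot steer the noise of the environment. We determine how much of the gain survives for Gaussian policies when a fraction $\nu$ of the variance of the executed action is such noise. For every dynamics, horizon and goal, every adaptive algorithm needs
$$\exp\Big[\big(\sqrt{\nu\log(1/p)}+\sqrt{(1-\nu)\log(1/\epsilon)}\big)^2\Big]$$
trajectories to estimate the gradient of an unknown trajectory payoff to relative accuracy $\epsilon\ge p^{\nu(1-\nu)/(1+\nu)^2}$. For smaller $\epsilon$ it needs $\epsilon^{-2}p^{-2\nu/(1+\nu)}$. Both bounds hold up to an arbitrarily small power of $p$, and we attain them in the small-noise limit of continuous control systems. The main tool is an exact isoperimetric inequality for the importance weights of history-dependent policies. We also show that the cross-entropy behavioral policy can miss the minimum variance by a power of $p$. Yet, with truncated weights, it is nearly optimal at moderate accuracy in every environment.

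## 1 Introduction

*Policy gradient* (PG) methods improve a parametric policy using gradients estimated from trajectories. Sparse rewards make this expensive. When the current policy reaches its goal, or suffers a failure, with probability $p$, about $1/p$ on-policy trajectories are needed to see any signal.

*Importance sampling* (IS) offers a remedy when it is used actively. Papini et al. (2024) call the search for the best sampling policy *behavioral policy optimization* (BPO). For a gradient estimator $g$, they show that the best trajectory distribution lowers the second moment from $\mathbb E\|g\|^2$ to $Z^2$, where $Z=\mathbb E\|g\|$. The number of trajectories needed for a given relative accuracy then no longer depends on $p$. They fit a policy to this distribution by *cross-entropy* (CE) minimization, and their convergence rate assumes that some policy realizes it exactly.

It is easy to build an environment in which no behavioral policy helps. We ask about the best case: given the level of noise in the environment, how much can active sampling help on the *most favorable* task?

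**Original Contributions** We answer this question for Gaussian policies whose actions are perturbed by Gaussian noise.

- We prove an exact isoperimetric inequality for the importance weights of every behavioral policy. It implies that the $L_1$ norm $Z$ must be replaced, essentially, by the $L_{1+\nu}$ norm of $g$ (Section 3).
- We prove the lower bound in the abstract, which allows bias and adaptivity, and we attain it. We also show that truncated CE sampling competes with every algorithm in every environment (Section 4).
- We compute the exact variance exponent of defensive CE sampling on a linear system and find that it is suboptimal (Section 6).

Appendix B contains all proofs.

## 2 Preliminaries

**Notation** We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\|g\|_{L_q}=(\mathbb E\|g\|^q)^{1/q}$. For standard normals $\xi,\upsilon$ with correlation $\rho$, let
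$$\Lambda_\rho(\alpha,\beta)=\Pr\big(\Phi(\xi)\le\alpha,\ \Phi(\upsilon)\le\beta\big).$$

**Markov Decision Processes with Actuator Noise** We consider a Markov decision process (MDP) with horizon $T$, a standard Borel state space, and actions in $\mathbb R^m$. The target parameter $\theta\in\mathbb R^d$ is fixed.

**Assumption 1 (Actuator Noise).** The target policy $\pi_\theta$ commands $a_t=f_\theta(s_t)+\sigma x_t$, and the system executes $\tilde a_t=a_t+\sigma_e\zeta_t$. Here $\sigma,\sigma_e>0$, and $x_t,\zeta_t$ are fresh independent standard Gaussian vectors. The next state is drawn from an arbitrary kernel given $(s_t,\tilde a_t)$.

This covers every system $s_{t+1}=F(s_t)+Ga_t+w_t$ with $w_t\sim\mathcal N(0,\Sigma)$ and $\Sigma\succeq\sigma_e^2GG^\top$. The assumption is in force unless we say otherwise. Define
$$\nu=\frac{\sigma_e^2}{\sigma^2+\sigma_e^2},\qquad \rho=\sqrt{1-\nu},\qquad u_t=\frac{\tilde a_t-f_\theta(s_t)}{\sqrt{\sigma^2+\sigma_e^2}}=\rho x_t+\sqrt\nu\,\zeta_t .$$

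A trajectory is $\tau=(s_0,a_0,\tilde a_0,\dots,s_T)$, and $\tau_t$ is its prefix ending at $s_t$. Deleting the commands $a_t$ gives the *executed path* $\omega$. An *executed event* is an event determined by $\omega$, such as reaching a goal. The symbols $\mathbb P$ and $\mathbb E$ refer to the target policy. Stacking the time steps into vectors of dimension $n=mT$, we have
$$x=\rho u+\sqrt\nu\,z,\qquad z\sim\mathcal N(0,I_n)\text{ independent of }\omega. \tag{1}$$

**On-policy gradient estimators** As usual, we assume that the expected return $J$ satisfies $\nabla J(\theta)=\mathbb E[RS]$. Here $R$ is the return and $S=\sigma^{-1}\sum_t\nabla_\theta f_\theta(s_t)^\top x_t$ is the score. We call an estimator *score-linear* if $g=M(\omega)x$ for some matrix $M(\omega)$. REINFORCE and G(PO)MDP, with any state-dependent baseline, are score-linear when rewards depend on the executed path.

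**Off-policy gradient estimators** A behavioral policy $\mu$ is any sequence of kernels $\mu_t(\cdot\mid\tau_t)$. It may use the whole history, including past executed actions. A mixture of such policies is again one, since mixing leaves the kernels of the environment unchanged. In particular, defensive mixtures are included. The trajectory law $\mathbb Q$ of $\mu$ has likelihood ratio
$$L=\prod_{t<T}\frac{\mu_t(a_t\mid\tau_t)}{\pi_\theta(a_t\mid s_t)},\qquad \mathbb Q(B)=\mathbb E[L\mathbf 1_B].$$
If the kernels have singular parts, we define $L$ from their absolutely continuous parts. The last identity then holds after one fixed $\mathbb P$-null set is deleted from $B$, which we always do. When $L>0$ wherever $g\ne0$, the estimator $g/L$ is unbiased, with second moment
$$\mathcal V(\mu)=\mathbb E\big[\|g\|^2/L\big].$$

## 3 Behavioral Policy Optimization under Noise

The ideal distribution of Papini et al. (2024) is $d\mathbb P_*=\|g\|\,d\mathbb P/Z$. For a goal of probability $p$, it asks for $L$ of order $1/p$ throughout the goal. We now show how far every policy stays from this.

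### 3.1 An isoperimetric inequality for importance weights

**Theorem 1.** *For every behavioral policy, every executed event $A$ and every $\lambda\ge1$,*
$$\mathbb E\big[\mathbf 1_A\min\{1,L/\lambda\}\big]\le\Lambda_\rho\big(1/\lambda,\ \mathbb P(A)\big).$$

The bound is exact at every horizon. For a unit vector $e$, take $A=\{\Phi(\langle e,u\rangle)\le p\}$. Let the policy draw $x$ in advance, conditioned on $\Phi(\langle e,x\rangle)\le1/\lambda$. Then equality holds. Thus feedback, memory and nonlinear dynamics cannot improve on an open-loop policy aimed at a half-space.

Theorem 1 says that part of every goal is poorly covered. The next lemma shows that this part cannot be confined to where the score is small.

**Lemma 1.** *For every $\delta\in(0,1)$ there is $C=C(\nu,\delta)$ with the following property. Let $g$ be score-linear and $h=(\mathbb E[\|g\|^2\mid\omega])^{1/2}$. Fix a behavioral policy, an executed event $A$ with $\mathbb P(A)=e^{-K}\le1/2$, and $y\in[0,K]$. Then there is an event $B\subseteq A$ with $\mathbb P(B)=e^{-K-y}/240$ on which*
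$$\|g\|\ge\frac{h}{C\sqrt{1+y}},\qquad L\le C\exp\Big(\big(\rho\sqrt K-\sqrt{\nu y}\big)^2+\delta K\Big).$$

### 3.2 The minimum variance

**Theorem 2.** *For every $q\in[1,1+\nu)$ there is $c=c(\nu,q)>0$ such that every score-linear estimator and every behavioral policy that keeps it unbiased satisfy*
$$\mathcal V(\mu)\ge c\,\|g\|_{L_q}^2 .$$
*In particular, if $g$ vanishes outside an event of probability $p$, then for every $\delta>0$,*
$$\mathcal V(\mu)\ge c(\nu,\delta)\,Z^2\,p^{-\frac{2\nu}{1+\nu}+\delta}.$$
*For $q>1+\nu$, no such constant $c(\nu,q)$ exists.*

**Remark 1.** The critical exponent $1+\nu$ runs from the closed form of Papini et al. (2024), at $\nu=0$, to on-policy sampling, at $\nu=1$. The constants do not depend on the dynamics, the horizon or any dimension. For fixed $\nu>0$, a second moment of order $Z^2$ is therefore impossible on *every* sufficiently sparse task.

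## 4 Theoretical Analysis

A variance bound says nothing about biased estimators. In this section we bound the number of trajectories that any algorithm needs.

Fix an executed event $A$ with $\mathbb P(A)=p$. The return is $R=r\mathbf 1_A$, where the payoff $r\in\{-1,1\}$ is revealed at the end of the episode. Its conditional mean $\bar r(\tau)\in[-1,1]$ is an unknown measurable function of the trajectory. This is a Markov reward once the state records the history.

Everything else is known. Since $\|RS\|=\mathbf 1_A\|S\|$, the learner knows $\mathbb P_*$ and can solve the BPO problem exactly at no cost. An *algorithm* runs $N$ episodes and may choose each behavioral policy from all previous data.

Assume that $Z=\mathbb E[\mathbf 1_A\|S\|]$ is positive and finite. The largest possible gradient norm is
$$D=\sup_{\bar r}\|\nabla J(\theta)\|=\max_{\|v\|=1}\mathbb E\big[\mathbf 1_A|\langle v,S\rangle|\big]\le Z .$$
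We consider two goals for an algorithm.

- It is *$\epsilon$-accurate* if, for every $\bar r$, it estimates $\nabla J(\theta)$ within $\epsilon D$ with probability at least $3/4$. We write $N^*(\epsilon)$ for the least $N$ at which this is possible.
- It is *$\epsilon$-improving* if, whenever $\|\nabla J(\theta)\|>\epsilon D$, it outputs $\theta'$ with $J(\theta')>J(\theta)$ with probability at least $3/4$.

### 4.1 Sample complexity

Let $\eta_*=\nu(1-\nu)/(1+\nu)^2$ and
$$
\mathsf N_\nu(p,\epsilon)=
\begin{cases}
\exp\Big[\big(\sqrt{\nu\log(1/p)}+\sqrt{(1-\nu)\log(1/\epsilon)}\big)^2\Big], & \epsilon\ge p^{\eta_*},\\[4pt]
\epsilon^{-2}\,p^{-2\nu/(1+\nu)}, & \epsilon\le p^{\eta_*}.
\end{cases}
$$

**Theorem 3.** *For every $\delta>0$ there is $c=c(\nu,\delta)>0$ such that the following holds for every MDP satisfying Assumption 1, every executed event $A$ as above, and every $\epsilon\le c$. Any $\epsilon$-accurate or $\epsilon$-improving algorithm uses*
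$$N\ge c\,p^{\delta}\,\mathsf N_\nu(p,\epsilon)$$
*trajectories.*

This bound is attained on a broad class of nonlinear systems.

**Assumption 2 (Small Noise).** The states are Euclidean, $s_0$ is fixed, and $s_{t+1}=F(s_t,\tilde a_t)$. The maps $F$ and $f_\theta$ are continuous, and $\nabla_\theta f_\theta$ is bounded and nonzero at $s_0$. The event $A$ says that the state sequence lies in a fixed open set. This set is reachable, and its closure does not contain the noiseless state sequence. We let $\sigma\to0$ with $\nu$, $T$ and the system fixed.

**Theorem 4.** *Under Assumption 2, $p\to0$ and, uniformly in $\epsilon\in(0,1)$,*
$$N^*(\epsilon)\le p^{-o(1)}\,\mathsf N_\nu(p,\epsilon).$$
*It suffices to inflate the variance of the target policy and to discard trajectories whose importance weight exceeds a threshold. Consequently, if also $\epsilon\to0$, at any speed, then*
$$N^*(\epsilon)=p^{o(1)}\,\mathsf N_\nu(p,\epsilon).$$

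**Remark 2.** The sample complexity has a phase transition at $\epsilon=p^{\eta_*}$. For smaller $\epsilon$, minimizing the variance is optimal among all algorithms. For $\epsilon=p^{o(1)}$, the optimal cost is $p^{-\nu+o(1)}$, which is polynomially less than the best variance suggests. In this regime active sampling saves a factor $p^{-(1-\nu)}$ over on-policy sampling. The exponent is the share of the noise that the policy controls.

### 4.2 Cross-entropy with truncated weights

Papini et al. (2024) introduce CE as a tractable substitute for the variance. At moderate accuracy, it turns out to be the right objective. In this subsection the MDP, the policy class and the event $A$ are arbitrary, and Assumption 1 is not needed.

Let $\mu^{\rm CE}_t(\cdot\mid\tau_t)$ be the conditional law of $a_t$ given $\tau_t$ under $\mathbb P_*$, with $\pi_\theta$ used on histories that $\mathbb P_*$ does not reach. By the chain rule, $\mu^{\rm CE}$ minimizes $D_{\rm KL}(\mathbb P_*\|\mathbb Q)$ over all behavioral policies.

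**Theorem 5.** *Let $\epsilon\in(0,1)$. Collect $\lceil12N^*(\epsilon)/\epsilon^3\rceil$ trajectories with $\mu^{\rm CE}$. Average the estimates $RS/L^{\rm CE}$, replacing by zero those of norm above $3ZN^*(\epsilon)/\epsilon$. For every $\bar r$, the error is at most $6\sqrt d\,\epsilon Z$ with probability at least $3/4$.*

For fixed $d$ and $\epsilon$, one non-adaptive policy thus matches the best adaptive algorithm up to constant factors in cost and accuracy.

## 5 Related Works

**Active Importance Sampling** Hanna et al. (2017) search for low-variance behavioral policies for evaluation, and Liu & Zhang (2024) characterize the optimal one by a backward recursion. For gradients, Molaei et al. (2026) and Huang et al. (2026) optimize the action distribution state by state. The latter keep the state distribution on-policy and isolate the variance that this leaves. For one-step stochastic simulators, the minimum-variance proposal is known (Choe et al., 2015; Llorente et al., 2022). These results describe the optimal variance of a given instance. They give neither a limit that holds across all instances nor a bound on biased algorithms.

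**Lower Bounds** Paczolay et al. (2026) and Cesani et al. (2026) prove lower bounds for policy optimization on specially constructed hard instances. Song et al. (2026) quantify the on-policy cost of rare rewards. Theorem 3 holds for every dynamics and goal and allows arbitrary behavioral policies. Our combination of two-point testing and truncation follows the analysis of off-policy evaluation with a fixed behavioral policy (Ma et al., 2022). Chatterjee & Diaconis (2018) and Bai et al. (2021) show that variance can overstate the sample size needed by IS. Variance inflation is a classical device (Shanmugam & Balaban, 1980). Theorem 5 uses the competitive optimality argument of Bell & Cover (1980).

**Gaussian Noise Stability** Theorem 1 extends the inequality of Borell (1985) to policies with feedback. We use its functional form, due to Mossel & Neeman (2015), and an induction in the style of De et al. (2013). For functions of the executed path alone, the exponent $1+\nu$ is the one given by reverse hypercontractivity (Borell, 1982). In continuous time it corresponds to the distortion exponent in utility maximization with unhedgeable risk (Zariphopoulou, 2001; Tehranchi, 2004). These are moment formulas. Theorem 3 needs the lower tail of the likelihood ratio jointly with the score.

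## 6 A Worked Example

Consider the scalar integrator $s_{t+1}=s_t+\tilde a_t$ with $s_0=0$. Let $f_\theta\equiv\theta$, with target $\theta=0$, and let $A=\{s_T>1\}$ and $g=\mathbf 1_AS$. Let $\theta^{\rm CE}$ be the exact CE projection of $\mathbb P_*$ onto this Gaussian policy class.

**Proposition 1.** *As $\sigma\to0$ with $\nu$ and $T$ fixed, $\mathcal V(\mu)/Z^2=p^{-e+o(1)}$, where $e$ is given in Table 1.*

| Behavioral policy | Exponent $e$ | At $\nu=1/2$ |
|---|---|---|
| Target policy | $1$ | $1$ |
| $\theta^{\rm CE}$ | $\nu(2-\nu)$ | $3/4$ |
| Best mixture of $\theta^{\rm CE}$ and the target | $\nu(2-\nu)$ if $\nu\le\frac12$, otherwise $\frac{5\nu-1}{4\nu}$ | $3/4$ |
| $\theta^{\rm CE}/(1+\nu)$ | $\frac{2\nu}{1+\nu}$ | $2/3$ |

*Table 1: Variance exponents on the integrator. At $\nu=1/2$, the optimal sample exponent at moderate accuracy is $1/2$. The unrealizable distribution $\mathbb P_*$ has exponent $0$.*

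For every $\nu\in(0,1)$, the last row is strictly the smallest, and it is optimal by Theorem 2. Defensive CE sampling therefore loses a power of $p$ even with unlimited data for fitting. Shrinking its displacement by $1/(1+\nu)$ removes the loss.

## 7 Discussion and Conclusions

We have shown that one number, the uncontrolled share $\nu$ of the action noise, limits what active sampling can achieve on every sparse-reward task. The resulting sample complexity curve is attained in the small-noise limit.

The results have three limits of scope. First, they concern one gradient estimate or one improvement step, not a whole optimization run. Second, the lower bound is uniform in the horizon, but the $p^{-o(1)}$ factor in Theorem 4 is not. Third, Theorem 3 lets the payoff depend on the whole trajectory, commands included, as trajectory-wise IS does. A learner who knows more about the payoff can escape the bound. For example, if it observes the executed actions and knows that the payoff ignores the commands, it can reweight the executed actions instead. Sharp exponents for discrete actions remain open.

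## References

- Y. Bai, Z. Huang, H. Lam, D. Zhao. Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573, 2021.
- R. Bell, T. Cover. Competitive optimality of logarithmic investment. *Math. Oper. Res.*, 1980.
- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 1985.
- L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- Y. Choe, E. Byon, N. Chen. Importance sampling for reliability evaluation with stochastic simulation models. *Technometrics*, 2015.
- A. De, E. Mossel, J. Neeman. Majority is stablest: discrete and SoS. *STOC*, 2013.
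- J. Hanna, P. Thomas, P. Stone, S. Niekum. Data-efficient policy evaluation through behavior policy search. *ICML*, 2017.
- J. Huang, B. Cilingiroglu, T. Dreossi, Q. Bai, Z. Zhou. Variance-reduced post-training via action-level behavior policy optimization. arXiv:2612.40903, 2026.
- S. Liu, S. Zhang. Efficient policy evaluation with offline data informed behavior policy design. *ICML*, 2024.
- F. Llorente, L. Martino, J. Read, D. Delgado-Gómez. Optimality in noisy importance sampling. arXiv:2201.02432, 2022.
- C. Ma, B. Zhu, J. Jiao, M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*, 2022.
- M. Molaei, G. Paczolay, M. Papini, A. M. Metelli, M. Restelli. Actor-critic with active importance sampling. arXiv:2605.07094, 2026.
- E. Mossel, J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.*, 2015.
- G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
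- M. Papini, G. Manganini, A. M. Metelli, M. Restelli. Policy gradient with active importance sampling. arXiv:2405.05630, 2024.
- K. Shanmugam, P. Balaban. A modified Monte-Carlo simulation technique for the evaluation of error rate in digital communication systems. *IEEE Trans. Commun.*, 1980.
- Y. Song et al. Expanding the capabilities of reinforcement learning via text feedback. arXiv:2602.02482, 2026.
- M. Tehranchi. Explicit solutions of some utility maximization problems in incomplete markets. *Stochastic Process. Appl.*, 2004.
- T. Zariphopoulou. A solution approach to valuation with unhedgeable risks. *Finance Stoch.*, 2001.

## Appendix A: Gaussian Inequalities

We use the following known facts.

**(G1)** (Borell, 1985; Mossel & Neeman, 2015.) Let $X,U$ be jointly Gaussian standard vectors with $\mathbb E[XU^\top]=\rho I$ and $\rho\in(0,1)$. For all measurable $\varphi_1,\varphi_2$ with values in $[0,1]$,
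$$\mathbb E\,\Lambda_\rho\big(\varphi_1(X),\varphi_2(U)\big)\le\Lambda_\rho\big(\mathbb E\varphi_1(X),\mathbb E\varphi_2(U)\big).$$

**(G2)** The function $\Lambda_\rho$ is nondecreasing in each argument, with $\Lambda_\rho(\alpha,0)=0$ and $\Lambda_\rho(\alpha,1)=\alpha$. It is concave in $\beta$, since $\partial_\beta\Lambda_\rho=\Phi\big((\Phi^{-1}(\alpha)-\rho\Phi^{-1}(\beta))/\sqrt{1-\rho^2}\big)$ is nonincreasing.

**(G3)** For $b\ge0$, we have $\Phi'(b+1)\le\bar\Phi(b)\le e^{-b^2/2}$ and $\bar\Phi(b+1)\le e^{-1/2}\bar\Phi(b)$. Integrating the density over $[-b,1-b]$ gives $\Phi(1-b)\ge e^{-b^2/2}/5$.

**(G4)** For a standard Gaussian vector $z$ and $w\ge0$, Gaussian concentration gives $\Pr(\|Mz\|>(1+w)\|M\|_F)\le e^{-w^2/2}$.

**(G5)** A Gaussian vector $Y$ with any mean satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. By the Paley–Zygmund inequality, $\Pr(\|Y\|^2\ge\frac14\mathbb E\|Y\|^2)\ge3/16$.

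## Appendix B: Omitted Proofs

### B.1 Proofs of Section 3

**Proof of Theorem 1.** Let $\mathcal F_t=\sigma(\tau_t)$, and let $L_t$ be the product of the first $t$ factors of $L$. We use only two properties.

1. The pair $(x_t,u_t)$ is standard Gaussian with correlation $\rho$ and independent of $\mathcal F_t$. The next state is drawn from a kernel given $(s_t,u_t)$.
2. We have $L_0=1$. Given $\mathcal F_t$, the variable $L_{t+1}$ is a nonnegative function of $x_t$ with mean at most $L_t$.

Put $\alpha_t=\min\{1,L_t/\lambda\}$ and $\beta_t=\mathbb P(A\mid\mathcal F_t)$. By property 1, $\beta_t$ depends only on $(s_0,u_0,\dots,s_t)$. Conditionally on $\mathcal F_t$, we can therefore write
$$\alpha_{t+1}=\varphi_1(x_t),\qquad \mathbb E[\beta_{t+1}\mid\mathcal F_t,x_t,u_t]=\varphi_2(u_t).$$
The mean of $\varphi_2$ is $\beta_t$. The mean of $\varphi_1$ is at most $\alpha_t$, by property 2 and Jensen's inequality. Using concavity from (G2), then (G1), then monotonicity,
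$$\mathbb E[\Lambda_\rho(\alpha_{t+1},\beta_{t+1})\mid\mathcal F_t]\le\mathbb E[\Lambda_\rho(\varphi_1(x_t),\varphi_2(u_t))\mid\mathcal F_t]\le\Lambda_\rho(\alpha_t,\beta_t).$$
Since $\beta_T=\mathbf 1_A$, we conclude that
$$\mathbb E[\alpha_T\mathbf 1_A]=\mathbb E\,\Lambda_\rho(\alpha_T,\beta_T)\le\mathbb E\,\Lambda_\rho(1/\lambda,\beta_0)\le\Lambda_\rho(1/\lambda,\mathbb P(A)).\qquad\blacksquare$$

**Proof of Lemma 1.** Constants $C$ depend only on $\nu$ and $\delta$.

*Step 1: the lower tail of $L$.* Define $b$ by $\bar\Phi(b)=e^{-K}$, so that $0\le b\le\sqrt{2K}$. Set
$$\alpha=\rho\sqrt K-\sqrt{\nu y},\qquad a=\rho(\sqrt{2K}+1)+\sqrt\nu\,(1-\sqrt{2y}),\qquad \lambda=1/\bar\Phi(a).$$
Write $\xi=\rho\upsilon+\sqrt\nu\,\xi'$ with $\xi'$ standard normal and independent of $\upsilon$. Theorem 1, Gaussian symmetry and (G3) give
$$
\begin{aligned}
\mathbb P(A,\,L<\lambda)&\ge e^{-K}-\Lambda_\rho(1/\lambda,e^{-K})=\Pr(\xi<a,\ \upsilon\ge b)\\
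&\ge\Pr(b\le\upsilon\le b+1)\,\Pr\big(\xi'<1-\sqrt{2y}\big)\ge\frac{e^{-K}}3\cdot\frac{e^{-y}}5 .
\end{aligned}
$$
Since $|a|\le\sqrt2(|\alpha|+1)$, (G3) also gives $\log\lambda\le(|\alpha|+2)^2+1$.

*Step 2: setting aside some independent noise.* Choose $\rho'\in(\rho,1)$ so that, with $\nu'=1-\rho'^2$,
$$|\rho'-\rho|+|\sqrt{\nu'}-\sqrt\nu|\le\delta/6 .$$
Let $\kappa=\rho/\rho'$. By (1), we may generate the commands as
$$x^\circ=\rho'u+\sqrt{\nu'}\,z^\circ,\qquad x=\kappa x^\circ+\sqrt{1-\kappa^2}\,z',$$
where $z^\circ,z'$ are standard Gaussian vectors and $z^\circ,z',\omega$ are independent. Let $\mathcal G=\sigma(\omega,x^\circ)$, and let $L_t^\circ$ be $L_t$ integrated over $z'$.

Then $L_{t+1}^\circ$ is a function of $(s_{\le t},u_{<t},x^\circ_{\le t})$. Integrating it over a standard Gaussian $x_t^\circ$ makes $x_t$ standard Gaussian, so the result is at most $L_t^\circ$. Thus properties 1 and 2 hold for $(x^\circ,u,L^\circ)$ and its own filtration, with correlation $\rho'$. Step 1 applies to $L_T^\circ=\mathbb E[L\mid\mathcal G]$ and yields a threshold $\lambda'$ with
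$$\mathbb P(A,\,L_T^\circ<\lambda')\ge e^{-K-y}/15 .$$
The corresponding $\alpha'$ satisfies $|\alpha'-\alpha|\le\delta\sqrt K/6$, and $|\alpha|,|\alpha'|\le\sqrt K$. Hence
$$\log\lambda'\le\alpha^2+\delta K/3+4\sqrt K+5\le\alpha^2+\delta K+C .$$

*Step 3: the score.* Let $H=\|M(\omega)\|_F$ and $w=\sqrt{2(y+\log30)}$. By (G4), applied given $\omega$, the event
$$A^\circ=A\cap\{L_T^\circ<\lambda'\}\cap\{\|Mz^\circ\|\le(1+w)H\}\in\mathcal G$$
has probability at least $e^{-K-y}/30$.

Given $\mathcal G$, the vector $g$ is Gaussian. Its mean is $g^\circ=\rho Mu+\kappa\sqrt{\nu'}Mz^\circ$, and its second moment is $(h^\circ)^2=\|g^\circ\|^2+(1-\kappa^2)H^2$. On $A^\circ$,
$$h\le\rho\|Mu\|+H\le\|g^\circ\|+(2+w)H\le C\sqrt{1+y}\;h^\circ .$$
Given $\mathcal G$, we have $\|g\|\ge h^\circ/2$ with probability at least $3/16$, by (G5). On $A^\circ$, Markov's inequality bounds the conditional probability of $L>16\lambda'$ by $1/16$.

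Both claimed inequalities therefore hold on a subset of $A$ of probability at least $e^{-K-y}/240$. They involve only $\tau$, whose law is atomless, so we can choose a trajectory event $B$ of exactly this probability. $\blacksquare$

**Layers.** The proofs of Theorems 2 and 3 share a decomposition. Suppose that $h$ vanishes outside an executed event $A$. Since the law of $\omega$ is atomless, we can let $A_1$ be a half of $A$ on which $h$ is smallest, $A_2$ a half of the remainder on which $h$ is smallest, and so on. These are executed events with $\mathbb P(A_j)=2^{-j}\mathbb P(A)$. With $h_j=\operatorname{ess\,inf}_{A_j}h$, we have $h_j\le h\le h_{j+1}$ almost surely on $A_j$. Therefore
$$\mathbb E[h^q]\le2\sum_{j\ge1}h_j^q\,\mathbb P(A_j). \tag{2}$$

**Proof of Theorem 2.** Choose $q'\in(q,1+\nu)$ and $\delta>0$ with $2/(1+\nu)+2\delta\le2/q'$. Form the layers of the whole space. Apply Lemma 1 to $A_j$, with $K=j\log2$ and $y=\eta_*K$. For this choice,
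$$K+y+\big(\rho\sqrt K-\sqrt{\nu y}\big)^2=\frac{2K}{1+\nu}.$$
Restricting $\mathbb E[\|g\|^2/L]$ to the resulting event $B$ gives
$$\mathcal V(\mu)\ge\frac{c\,h_j^2}{1+K}\exp\Big(-\frac{2K}{1+\nu}-\delta K\Big)\ge c'\,h_j^2\,2^{-2j/q'} .$$
By the conditional Jensen inequality and (2),
$$\mathbb E\|g\|^q\le\mathbb E[h^q]\le C\,\mathcal V(\mu)^{q/2}\sum_{j\ge1}2^{-j(1-q/q')} .$$
The series converges, which proves the first claim. The second follows from Hölder's inequality, $Z\le\|g\|_{L_q}p^{1-1/q}$, with $q$ close to $1+\nu$. The same inequality and the last row of Table 1 show that $\mathcal V(\mu)/\|g\|_{L_q}^2$ can tend to zero when $q>1+\nu$. $\blacksquare$

### B.2 Proofs of Section 4

Let $K=\log(1/p)$ and
$$\psi_K(y)=\big(\sqrt{\nu K}+\rho\sqrt y\big)^2-2y=\nu K+2\rho\sqrt{\nu Ky}-(1+\nu)y .$$
This function increases up to $y=\eta_*K$, where it equals $2\nu K/(1+\nu)$. Hence
$$\mathsf N_\nu(p,\epsilon)=\epsilon^{-2}e^{\psi_K(y_0)},\qquad y_0=\min\{\log(1/\epsilon),\ \eta_*K\}. \tag{3}$$

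Given an algorithm, let $\bar{\mathbb Q}$ be the law of a uniformly chosen one of its $N$ trajectories when $\bar r\equiv0$. Conditioning on the index and on the earlier episodes shows that $\bar{\mathbb Q}$ is a mixture of laws of behavioral policies. It is therefore the law of one behavioral policy, whose likelihood ratio we call $\bar L$.

**Lemma 2.** *In any MDP, let $B\subseteq A$, $\|v\|=1$ and $\Delta\in(0,1/2]$ satisfy $\Delta\,\mathbb E[\mathbf 1_B|\langle v,S\rangle|]>\epsilon D$. Then every $\epsilon$-accurate or $\epsilon$-improving algorithm has $N\Delta^2\bar{\mathbb Q}(B)\ge1/8$.*

*Proof.* Consider the payoffs $\bar r_\pm=\pm\Delta\,\mathbf 1_B\operatorname{sign}\langle v,S\rangle$, viewed as fixed functions of $\tau$. Their expected returns satisfy $J_-=-J_+$ at every parameter, and $\langle v,\nabla J_+(\theta)\rangle>\epsilon D$. So no estimate is accurate for both, and no parameter improves both. The laws $P_+$ and $P_-$ of the algorithm's transcript are thus at total variation distance at least $1/2$.

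Let $P_0$ be the law of the transcript under $\bar r\equiv0$. By the chain rule,
$$D_{\rm KL}(P_0\|P_\pm)\le-\tfrac12\log(1-\Delta^2)\,N\bar{\mathbb Q}(B)\le N\Delta^2\bar{\mathbb Q}(B).$$
Pinsker's inequality and the triangle inequality give $1/2\le\sqrt{2N\Delta^2\bar{\mathbb Q}(B)}$. $\blacksquare$

**Proof of Theorem 3.** We may assume $\delta<\nu$. Let $v$ attain $D$. The scalar $g=\mathbf 1_A\langle v,S\rangle$ is score-linear, and $\mathbb E h\ge\mathbb E|g|=D$. Form the layers $A_j$ of $A$, and put $K_j=K+j\log2$ and $y=(1-\delta)y_0$.

Apply Lemma 1 to $\bar L$ and each $A_j$, always with this $y$. Let $B$ be the union of the resulting events. By (2),
$$\mathbb E[\mathbf 1_B|g|]\ge\sum_j\frac{h_j\,\mathbb P(A_j)\,e^{-y}}{240\,C\sqrt{1+y}}\ge\frac{c_1D\,e^{-y}}{\sqrt{1+y}},\qquad c_1=\frac1{480\,C}.$$
To bound $\bar{\mathbb Q}(B)$, note that
$$K_j+y-\big(\rho\sqrt{K_j}-\sqrt{\nu y}\big)^2=\big(\sqrt{\nu K_j}+\rho\sqrt y\big)^2\ge\psi_K(y)+2y+\nu j\log2 .$$
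Consequently,
$$\bar{\mathbb Q}(B)\le C\,e^{-\psi_K(y)-2y+\delta K}\sum_j2^{-(\nu-\delta)j}\le C'e^{-\psi_K(y)-2y+\delta K}.$$

Take $\Delta=2\epsilon e^y\sqrt{1+y}/c_1$. Then $\Delta\le2\epsilon^\delta\sqrt{1+\log(1/\epsilon)}/c_1$, which is at most $1/2$ when $\epsilon\le c(\nu,\delta)$. Lemma 2 gives
$$N\ge\frac{c\,\epsilon^{-2}}{1+y}\,e^{\psi_K(y)-\delta K}.$$
Since $2\rho\sqrt\nu\le1$ and $y_0\le K$, we have $\psi_K(y)\ge\psi_K(y_0)-\delta K$. Also $1+y\le e^{\delta K}/\delta$. By (3), $N\ge c'p^{3\delta}\mathsf N_\nu(p,\epsilon)$. Replacing $\delta$ by $\delta/3$ completes the proof. $\blacksquare$

**Proof of Theorem 4.** Here constants may depend on the system, on $T$ and on $\nu$, but not on $\sigma$ or $\epsilon$.

*Step 1: geometry.* Let $\varsigma=\sqrt{\sigma^2+\sigma_e^2}$. The state sequence is a fixed continuous function of $\varsigma u$. So $A=\{\varsigma u\in O\}$ for a fixed nonempty open set $O\subset\mathbb R^n$ at some distance $r_0>0$ from the origin. Put $b=r_0/\varsigma$ and $K_0=b^2/2$.

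Then $A\subseteq\{\|u\|\ge b\}$. For every $r_1>r_0$, the set $O$ contains a ball of points of norm at most $r_1$. Together these facts give $K=(1+o(1))K_0\to\infty$.

We have $\|S\|\le C\|x\|/\sigma$. Choose a unit vector $v$ with $\nabla_\theta f_\theta(s_0)v\neq0$. By (1), given $\omega$, the variable $\langle v,S\rangle$ is Gaussian with standard deviation at least $c/\sigma$. Hence $D\ge cp/\sigma$.

*Step 2: the estimator.* Use the behavioral policy $\mathcal N(f_\theta(s),b^2\sigma^2I)$, whose importance weight is
$$1/L=b^n\exp\big(-\tfrac12(1-b^{-2})\|x\|^2\big).$$
Fix $\delta\in(0,1)$ and let $y=\min\{\log(1/\epsilon)+\delta K_0,\ \eta_*K_0\}$. If $y<\eta_*K_0$, put $a=\rho b-\sqrt{2\nu y}$, which exceeds $\rho b/(1+\nu)$. Otherwise put $a=0$. The estimate is the average of $RS\,\mathbf 1\{\|x\|\ge a\}/L$ over $N$ trajectories.

*Step 3: bias.* There is no bias if $a=0$. Otherwise, by (1), the conditions $\|u\|\ge b$ and $\|x\|<a$ imply $\|z\|^2>2y$. Since $u$ and $z$ are independent, the norm of the bias is at most
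$$\frac C\sigma\,\mathbb E\big[(\|u\|+\|z\|)\,\mathbf 1\{\|u\|\ge b,\ \|z\|^2>2y\}\big]\le\frac{\operatorname{poly}(b)}\sigma\,e^{-K_0-y}\le\epsilon D\,p^{\delta-o(1)}.$$
For small $\sigma$, this is at most $\epsilon D/2$.

*Step 4: second moment.* On $A$ we have $\rho\|x\|+\sqrt\nu\|\zeta\|\ge b$. So, on $A\cap\{\|x\|\ge a\}$,
$$U:=\|x\|^2+\tfrac12\|\zeta\|^2\ \ge\ I:=\min_{X\ge a}\Big\{X^2+\frac{(b-\rho X)_+^2}{2\nu}\Big\}.$$
The function in braces is convex, with unconstrained minimizer $\rho b/(1+\nu)$. In both cases of Step 2, the minimum is therefore at $X=\rho b-\sqrt{2\nu y}$. Substituting gives $I=2K_0-\psi_{K_0}(y)\le b^2$.

On this event, for $b^2\ge2$, the density of $(x,\zeta)$ divided by $L$ is at most
$$b^ne^{-(1-b^{-2})U}\le b^n\,e^{-I+2}\,e^{-U/b^2}.$$
Multiplying by $\|S\|^2$ and integrating bounds the second moment of one term by
$$\sigma^{-2}\operatorname{poly}(b)\,e^{-I}\le D^2p^{-o(1)}e^{\psi_{K_0}(y)} .$$

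By Chebyshev's inequality, $N=p^{-o(1)}\epsilon^{-2}e^{\psi_{K_0}(y)}$ trajectories make the random error at most $\epsilon D/2$ with probability at least $3/4$. Finally, $|y-y_0|\le(\delta+o(1))K$, so
$$\psi_{K_0}(y)\le\psi_K(y_0)+\big(C\sqrt\delta+o(1)\big)K$$
uniformly in $\epsilon$. Letting $\delta\to0$ slowly and using (3) proves the upper bound. The two-sided statement follows from Theorem 3. $\blacksquare$

**Proof of Theorem 5.** Let $N=N^*(\epsilon)$, and let $\bar{\mathbb Q}$ and $\bar L$ come from an $\epsilon$-accurate algorithm with $N$ episodes. Put $\lambda=3N/\epsilon$ and $W=\mathbf 1_A\|S\|/(ZL^{\rm CE})$. Then $W=d\mathbb P_*/d\mathbb Q^{\rm CE}$, so $\mathbb Q^{\rm CE}(W>\lambda)\le1/\lambda$.

Under $\mathbb P_*$, each action has conditional law $\mu_t^{\rm CE}$. The partial products of $\bar L/L^{\rm CE}$ therefore form a nonnegative supermartingale starting at $1$, and
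$$\mathbb P_*(\bar L>L^{\rm CE}/\epsilon)\le\epsilon .$$

Let $B=\{W>\lambda,\ \bar L\le L^{\rm CE}/\epsilon\}$. Then $\bar{\mathbb Q}(B)\le1/(\lambda\epsilon)=1/(3N)$. Lemma 2 with $\Delta=1/2$ now forces
$$\mathbb E[\mathbf 1_B|\langle v,S\rangle|]\le2\epsilon D\le2\epsilon Z\qquad\text{for every unit vector }v.$$
For $v$ uniform on $\{\pm d^{-1/2}\}^d$, Khintchine's inequality gives $\mathbb E_v|\langle v,S\rangle|\ge\|S\|/\sqrt{3d}$. Hence $\mathbb P_*(B)\le2\sqrt{3d}\,\epsilon$.

The bias of the truncated estimator is thus at most $Z\,\mathbb P_*(W>\lambda)\le(2\sqrt{3d}+1)\epsilon Z$. Each term has second moment at most $\lambda Z^2$. With at least $4\lambda/\epsilon^2$ trajectories, the random error is at most $\epsilon Z$ with probability at least $3/4$. The total error is at most $(2\sqrt{3d}+2)\epsilon Z\le6\sqrt d\,\epsilon Z$. $\blacksquare$

### B.3 Proofs of Section 6

**Proof of Proposition 1.** Put $\xi=T^{-1/2}\sum_tx_t$, $\upsilon=T^{-1/2}\sum_tu_t$ and $b=(T(\sigma^2+\sigma_e^2))^{-1/2}$. Then $A=\{\upsilon>b\}$ and $K\sim b^2/2$. The ratio $\mathcal V/Z^2$ is invariant under scaling of $g$, so we may take $g=\xi\mathbf 1_A$. Given $A$, the variable $\xi/b$ tends to $\rho$ in $L_2$. Hence $Z\sim\rho bp$.

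The behavioral parameter $\theta^b$ has $L=e^{k\xi-k^2/2}$, where $k=\sqrt T\theta^b/\sigma$. The CE projection maximizes $\mathbb E[|g|\log L]$, so
$$k^{\rm CE}=\frac{\mathbb E[\xi|\xi|\mid A]}{\mathbb E[|\xi|\mid A]}\sim\rho b .$$

Given $A$, the density of $\xi$ at $bw$ is
$$\frac{\Phi'(bw)\,\bar\Phi\big(b(1-\rho w)/\sqrt\nu\big)}{p}=p^{\,i(w)+o(1)},\qquad i(w)=w^2+\frac{(1-\rho w)_+^2}{\nu}-1 .$$
If $k/b\to\kappa\ge0$, then $L=p^{-(2\kappa w-\kappa^2)+o(1)}$ at this point. Both estimates are locally uniform in $w$, and the Gaussian factor makes large $|w|$ negligible. Laplace's method gives
$$e=1-\min_w\big\{i(w)+2\kappa w-\kappa^2\big\}.$$
The expression in braces increases for $w\ge\rho$, and $i(w)=(w-\rho)^2/\nu$ for $w\le\rho$. The minimum is therefore at $w=\rho-\kappa\nu$ and equals $2\kappa\rho-(1+\nu)\kappa^2$. The choices $\kappa=0$, $\kappa=\rho$ and $\kappa=\rho/(1+\nu)$ give the first, second and fourth rows.

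Any mixture with the target has likelihood ratio at most $\max\{1,L\}$, and the equal mixture attains half of this. The best mixture thus has
$$e=1-\min_{w\le\rho}\big\{(w-\rho)^2/\nu+(2\rho w-\rho^2)_+\big\}.$$
If $\nu\le1/2$, the minimum is at $w=\rho^3$ and equals $\rho^4$. Otherwise it is at $w=\rho/2$ and equals $\rho^2/(4\nu)$. This gives the third row. $\blacksquare$
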